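# Monadic Multiset Rewriting with Linear Integer Constraints: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monadic multiset rewriting models unboundedly many processes, each holding at most one number. We determine which linear constraints over the integers can be added to order and constants without losing the decidability of safety.

Let Γ be a finite set of relations over ℤ, each defined by an existentially quantified conjunction of linear inequalities. Rules may use conjunctions of these relations, but not their negations. We prove that safety is decidable if and only if Γ is preserved by a strictly increasing map that is not linearly bounded at either end of ℤ. This condition is itself decidable. When it holds, safety reduces in exponential time to the case of pure order constraints.

The analogous theorem holds over ℕ, where we also describe the unique largest decidable class of linear inequalities. It properly extends the gap-order constraints: it contains $x+y\le z$, $2x\le y$ and $2y\le x+z$. In contrast, $y\le 2x$ alone causes undecidability.

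## 1 Introduction

Delzanno (2007) verifies multithreaded programs with fresh names by compiling them into MSR($\mathcal C$), a scheme of multiset rewriting languages parameterized by a constraint system $\mathcal C$. A thread becomes an atomic formula, a name becomes a number, and constraints relate the data of the threads that take part in a step. That paper uses the system NC, the fragment of linear arithmetic that only compares values. It proves safety decidable for *monadic* programs, in which a thread stores at most one value.

**The Problem.** Programs do more with numbers than compare them. A deadline may have to exceed the sum of two others, a timeout may at least double, and a sequence number may have to be even. MSR($\mathcal C$) can express all of this, and symbolic backward reachability can be run on arbitrary linear constraints. However, some constraints, such as $y=x+1$, make even the monadic fragment Turing complete. We ask for the exact border: *for which systems of linear constraints is the monadic fragment decidable?*

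**Order and Gap-order Constraints.** The closest positive result is due to Abdulla and Delzanno (2006). It covers the gap-order constraints $x+c<y$, with $c\ge0$, over ℕ. As with NC, the proof shows that backward reachability terminates.

Two things prevent this method from locating the border. First, backward reachability diverges for some constraint systems that turn out to be decidable (Example 2). Second, constraint systems are not closed under negation, so a relation and its complement can fall on opposite sides.

**Our Contribution.** We solve the problem for integer data, assuming that order and constants are available. Let Γ be a finite set of *linear relations*, that is, projections of conjunctions of linear inequalities. Call Γ *elastic* if it is preserved by a strictly increasing map $h:\mathbb Z\to\mathbb Z$ for which $|h(x)|/|x|$ is unbounded both as $x\to+\infty$ and as $x\to-\infty$. Theorem 4 states the following.

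- If Γ is elastic, monadic safety is decidable and $\mathbf F_{\omega^{\omega^\omega}}$-complete.
- If Γ is not elastic, monadic safety is undecidable.
- One can decide which case holds.

The main work is a structure theorem. Either Γ defines a relation that lets a number grow, but by at most a constant factor per step, or the integers split into small blocks that can be pulled arbitrarily far apart. In the first case we simulate two counter machines. In the second, only the order of the blocks matters, and we translate into NC.

**Plan of the Paper.** Section 2 defines the model and proves the undecidability result. Section 3 gives the translation into MSR$_{NC}$. Section 4 proves the structure theorem and the dichotomy, and classifies linear inequalities over ℕ. Section 5 discusses limitations and related work.

## 2 Multiset Rewriting with Linear Constraints (MSR(Γ))

**Terminology.** A *linear relation* is a set
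$$R=\{a\in\mathbb Z^k : \exists z\in\mathbb Z^m.\ Aa+Bz\ge c\},\tag{1}$$
where $A,B,c$ have integer entries. Linear equations, inequalities and congruences are examples. A *language* Γ is a finite set of linear relations.

A *Γ-constraint* is a conjunction of atoms $x=y$, $x<y$, $x\le y$, $x=c$ with $c\in\mathbb Z$, and $R(x_1,\dots,x_k)$ with $R\in\Gamma$. Variables may repeat. A relation is *definable* if it is a projection of the solution set of a Γ-constraint. Definable relations are linear.

By quantifier elimination for Presburger arithmetic, a linear relation is a Boolean combination of linear inequalities and of linear congruences modulo some $M$. We call such an $M$ a *modulus* of the relation. A common modulus of the relations in Γ is a modulus of the solution set of every Γ-constraint, though not necessarily of its projections. "Almost all" means all but finitely many.

**Definition 1.** A *monadic MSR(Γ) specification* is a finite set of rules $\mathcal M\to\mathcal M':\varphi$. Here $\mathcal M,\mathcal M'$ are multisets of formulas of the form $\mathsf p$ or $\mathsf p(x)$, and $\varphi$ is a Γ-constraint, possibly with auxiliary variables.

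### 2.1 Operational Semantics

A configuration is a finite multiset of formulas $\mathsf p$ and $\mathsf p(a)$ with $a\in\mathbb Z$. A step chooses a rule and a solution of its constraint, removes the resulting instance of $\mathcal M$, and adds that of $\mathcal M'$.

The problem Safety(Γ) asks, given a monadic specification, whether no configuration containing $\mathsf{bad}$ is reachable from $\{\mathsf{init}\}$. A target given by a constrained configuration $\mathcal M:\varphi$ is handled by adding the rule $\mathcal M\to\mathsf{bad}:\varphi$.

**Definition 2.** A map $h$ *preserves* Γ if $(a_1,\dots,a_k)\in R$ implies $(h(a_1),\dots,h(a_k))\in R$ for each $R\in\Gamma$. The language is *elastic* if it is preserved by a strictly increasing $h:\mathbb Z\to\mathbb Z$ such that neither $|h(n)|$ nor $|h(-n)|$ is $O(n)$.

**Example 1.** The relation $0\le x\wedge 0\le y\wedge x+y\le z$ is preserved by $h(x)=x^3$, so it is elastic. If an increasing $h$ preserves $y\le 2x$, then $h(2n)\le 2h(n)$, and hence $h(n)=O(n)$. So $y\le 2x$ is not elastic.

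**Example 2.** On non-negative numbers, $2y\le x+z$ is also preserved by $x^3$. Consider the rule
$$\mathsf p(x)\mid\mathsf q(z)\to\mathsf p(y)\mid\mathsf q(z):2y\le x+z$$
and the target $\mathsf p(y)\mid\mathsf r(v):v<y$. From $\mathsf p(0)\mid\mathsf q(n+2)\mid\mathsf r(n)$ the target can be covered, but only after at least $\log_2(n+2)$ steps. Exact backward reachability therefore never reaches a fixpoint.

### 2.2 Directions, Ties and Leashes

For a nonempty $R$ as in (1), let
$$\operatorname{cone}(R)=\{d\in\mathbb Q^k:\exists z\in\mathbb Q^m.\ Ad+Bz\ge0\}.$$
Its elements are the *directions* of $R$. A *period* is an integer vector $d$ with $R+d\subseteq R$. A coordinate $v$ is *bounded by* a set $X$ of coordinates if every direction that vanishes on $X$ vanishes on $v$. We use four standard facts.

- **(C1)** Every direction has a positive multiple that is a period. This follows by clearing denominators.
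- **(C2)** $R$ lies within bounded distance of $\operatorname{cone}(R)$, because a polyhedron is the sum of a polytope and its recession cone (Schrijver 1986). In particular, if $a+td\in R$ for infinitely many $t\in\mathbb N$, then $d$ is a direction. With (C1), this shows that the cone depends only on the set $R$, and does so monotonically.
- **(C3)** Cones commute with projections and with satisfiable conjunctions. They do not depend on the vector $c$ in (1), provided the relation stays nonempty.
- **(C4)** $v$ is bounded by $X$ if and only if $|a_v|\le K(1+\sum_{x\in X}|a_x|)$ holds on $R$ for some $K$. For the forward implication, the projection of the cone onto $X\cup\{v\}$ is polyhedral, so $|d_v|\le K'\sum_{x\in X}|d_x|$ holds on it, and (C2) applies. The converse follows from (C1).

**Definition 3.** A *tie* is a nonempty definable relation $\psi(x,y)$ in which each coordinate has a constant nonzero sign and $y$ is bounded by $\{x\}$. A *leash* of sign $\varepsilon\in\{1,-1\}$ is a tie that contains $(\varepsilon n,\varepsilon(n+1))$ for almost all $n\in\mathbb N$.

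By (C4), a nonempty composition of ties is a tie. So is the *weakening* $\psi^\downarrow$ of a tie. It consists of the pairs $(x,y)$, with the same signs as in $\psi$, such that $|x_0|\le|x|$ and $|y|\le|y_0|$ for some $(x_0,y_0)\in\psi$.

### 2.3 Expressive Power of Leashes

A leash need not define a successor function, but it can force a loop to run many times. We use this to repeat an unreliable simulation more often than it can go wrong.

**Theorem 1.** If Γ defines a leash, then Safety(Γ) is undecidable.

*Proof.* A monadic specification can implement a finite control with nullary predicates, and a register with a single unary formula. It can also implement counters with increment, blocking decrement and reset. A counter $\mathsf c$ has a register holding its current name $k$, and its value is the number of formulas $\mathsf c(k)$. A reset replaces $k$ by a larger number, after which the old formulas can never be used.

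Let $\psi$ be a leash containing $(\varepsilon n,\varepsilon(n+1))$ for all $n\ge n_0$. By (C4), choose an integer $K>n_0+1$ such that $1+|y|\le K(1+|x|)$ on $\psi$. Then $j$ steps along $\psi$ from $\varepsilon n_0$ lead to a number of absolute value less than $K^{j+1}$.

Take a two counter machine that empties its counters before halting. A *trial* resets counters $c_1,c_2$ and then simulates the machine from its initial to its halting location, using a budget counter $g$. An increment moves one unit from $g$ to $c_i$, and a decrement moves one back. The zero branch of a test resets $c_i$. The sum $g+c_1+c_2$ never grows, and it drops whenever a zero branch is taken wrongly.

Our specification runs the following program. All counters start at 0, and each loop is executed a nondeterministic number of times.

1. Set $y:=0$. Loop: replace $y$ by some $y'$ with $\varepsilon y'>\varepsilon y$, and increment a counter $e$.
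2. Loop:
   - loop: decrement $e$ $K$ times and increment $f$;
   - reset $e$;
   - loop: decrement $f$ and increment $e$;
   - reset $f$, decrement $e$, increment $e$, and increment $g$.
3. Set $x:=\varepsilon n_0$ and run a trial. Loop: replace $x$ by some $x'$ with $\psi(x,x')$, and run a trial.
4. If $x=y$, produce $\mathsf{bad}$.

Suppose that $\mathsf{bad}$ is produced. Let $n$ be the value of $g$ after stage 2, and let $j$ be the number of iterations in stage 3. Stage 1 ends with $e\le|y|$. Each iteration of stage 2 divides $e$ by at least $K$ and leaves it positive. So if $n\ge1$, then $K^n\le|y|=|x|<K^{j+1}$. In all cases $j\ge n$. At least $n+1$ trials were therefore completed, and at most $n$ of them took a wrong branch. One trial is a genuine halting computation.

Conversely, suppose that the machine halts and that its counters never sum to more than $n\ge1$. Reach $|y|=e=K^n$ by unit steps, perform $n$ exact divisions, and move $x$ to $y$ by unit steps, running every trial correctly. This produces $\mathsf{bad}$. ∎

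**Proposition 1.** If Γ defines a leash of sign $\varepsilon$, then every strictly increasing $h$ that preserves Γ satisfies $|h(\varepsilon n)|=O(n)$. In particular, Γ is not elastic.

*Proof.* By symmetry let $\varepsilon=1$, and assume that the leash $\psi$ equals its weakening. Define $\psi'$ by the same constraint as $\psi$, with each atom $x=c$ replaced by $x=h(c)$. Then $h$ maps $\psi$ into $\psi'$, and the two relations have the same cone by (C3).

This cone lies in the non-negative quadrant, contains $(1,1)$, and does not contain $(0,1)$. It thus has a largest slope $\lambda\ge1$. By (C2), $y\le\lambda x+K$ holds on $\psi'$ for some $K$.

If $\lambda=1$, then $h(n+1)\le h(n)+K$ for large $n$, and we are done.

If $\lambda>1$, then $\psi$ contains an infinite arithmetic progression of slope $\lambda$. For some integer $K'$, it therefore contains $(n,\lfloor\lambda n\rfloor-K')$ for all large $n$. Start from a large $n_0$ and put $n_{j+1}=\lfloor\lambda n_j\rfloor-K'$. Then $n_j=\Theta(\lambda^j)$, and $h(n_{j+1})\le\lambda h(n_j)+K$ gives $h(n_j)=O(\lambda^j)$. Monotonicity of $h$ gives $h(n)=O(n)$. ∎

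## 3 From MSR(Γ) to MSR$_{NC}$

### 3.1 Preliminaries

By *monadic MSR$_{NC}$* we mean the model of Definition 1 over ℚ, with only the atoms $x=y$ and $x<y$. Its safety problem is decidable by symbolic backward reachability (see Delzanno 2007, Section 4.1). Once rules are split by order type, it is the model of Petri data nets (Lazić et al. 2008). Coverability for these nets is complete for the fast-growing complexity class $\mathbf F_{\omega^{\omega^\omega}}$ (Haddad et al. 2012).

A vector $t\in\mathbb N^m$ is *$L$-steep* if $t_1\ge L$ and $t_{j+1}\ge Lt_j$ for all $j<m$. A list of integer vectors $u^1,\dots,u^m$ is *triangular for $R$* if, for every $j$, some vector
$$u^j+\sum_{i>j}c_{i}u^i\qquad(c_i\in\mathbb Q)$$
is a direction of $R$.

**Lemma 1.** Let $R\subseteq\mathbb Z^k$ be linear, and let $a,u^1,\dots,u^m\in\mathbb Z^k$.

(a) If all entries of the $u^j$ are multiples of a modulus of $R$, then the truth of $a+\sum_jt_ju^j\in R$ is the same for all sufficiently steep $t$. This truth value is computable.

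(b) If $R$ is nonempty and the list is triangular for $R$, then there is $L_0\ge2$ such that $\sum_jt_ju^j$ is a period whenever $t$ is $L_0$-steep and $L_0$ divides every $t_j$.

*Proof.* (a) The congruences in the definition of $R$ do not depend on $t$. Each inequality becomes $\gamma_0+\sum_j\gamma_jt_j\ge0$. For steep $t$, it is decided by the sign of the last nonzero coefficient.

(b) By (C1), choose periods $d^j$ that are positive multiples of the directions witnessing triangularity. Solve $\sum_jt_ju^j=\sum_j\gamma_jd^j$ by forward substitution. Each $\gamma_j$ is a positive rational multiple of $t_j$ plus a fixed rational combination of $t_1,\dots,t_{j-1}$. For a suitable $L_0$, all the $\gamma_j$ are natural numbers. ∎

### 3.2 Keys

A *step* is a function $w$ on the nonzero integers, with $w(x)=p$ for $x>0$ and $w(x)=-q$ for $x<0$, where $p,q$ are positive integers. Given a step, we write
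$$\sigma x=x+w(x),\qquad \|x\|=x/w(x).$$
Thus $\|\sigma x\|=\|x\|+1$.

**Definition 4.** A *key* consists of a step $w$, an integer $D\ge1$, and a function $\kappa:\mathbb Z\to\mathbb N$ such that:

- $\kappa(0)=0$;
- on each side of 0, $\kappa(x)$ is non-decreasing in $|x|$;
- $\kappa(\sigma x)=\kappa(x)+D$ for $x\ne0$.

For a tuple $a$ and $n\ge1$, let $u_a^n$ be the vector whose $i$-th entry is $w(a_i)$ if $\kappa(a_i)=n$, and 0 otherwise. The key *fits Γ above* $b\in\mathbb N$ if, for all $R\in\Gamma$ and $a\in R$, the nonzero vectors $u^n_a$ with $n>b$, listed by increasing $n$, are triangular for $R$.

A key is specified by finitely many numbers, and it satisfies $\kappa(x)=D\|x\|+O(1)$. Fitting is preserved if we increase $b$, or multiply $w$ and $D$ by the same positive integer.

**Example 3.** The relation $x\ge0\wedge2x+3y=0$ is fitted by the key with $p=3$, $q=2$, $D=1$ and $\kappa(x)=\lceil\|x\|\rceil$. The numbers $3n$ and $-2n$ have the same key and must move together.

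**Proposition 2.** Suppose that a key fits Γ above $b$. There is $L_0\ge2$ such that, for every positive multiple $L$ of $L_0$, the map
$$h_L(x)=\begin{cases}x&\text{if }\kappa(x)\le b,\\ x+w(x)L^{\kappa(x)}&\text{otherwise}\end{cases}$$
preserves Γ. Hence Γ is elastic.

*Proof.* For $a\in R$ we have $h_L(a)=a+\sum_{n>b}L^nu^n_a$. The entries of these vectors lie in $\{0,p,-q\}$, so only finitely many lists occur. Lemma 1(b) gives one $L_0$ for all of them. The map $h_L$ is strictly increasing and grows exponentially at both ends. ∎

### 3.3 Translation from MSR(Γ) to MSR$_{NC}$

Fix a key that fits Γ above $b$, and a specification $\mathcal S$. We may assume that $p$ and $q$ are multiples of a common modulus of Γ. Increase $b$ so that $\kappa(c)\le b$ for all constants $c$ of $\mathcal S$ and all $c\in[-q,p]$.

**Symbolic Values.** Let $F=\{a:\kappa(a)\le b+D\}$, a finite set. An element $a\in F$ is *small* if $\kappa(a)\le b$, and *large* otherwise. A *symbolic value* is a pair $(a,r)\in F\times\mathbb Q$, and $r$ is its *level*.

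Consider finitely many symbolic values, and let $r_1<\dots<r_m$ be the levels of the large ones. A vector $t\in\mathbb N^m$ interprets a small value $(a,r)$ as $a$, and a large value $(a,r_j)$ as $a+t_jw(a)$.

A Γ-constraint *holds symbolically* if it holds under this interpretation for all sufficiently steep $t$. By Lemma 1(a), it otherwise fails for all sufficiently steep $t$. Symbolic truth is computable from the first components and the order type of the levels. It is unaffected by the presence of further values, since a subsequence of an $L$-steep vector is $L$-steep.

**Rules.** The specification $\mathcal S^\bullet$ has the nullary predicates of $\mathcal S$, and a predicate $\mathsf p_a$ for each unary $\mathsf p$ and $a\in F$. Take a rule of $\mathcal S$, an assignment $\alpha$ of elements of $F$ to its variables, and an order type for their levels. If these make the constraint hold symbolically, we put a rule in $\mathcal S^\bullet$. It is obtained by replacing each $\mathsf p(x)$ by $\mathsf p_{\alpha(x)}(x)$ and the constraint by the order type.

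**Theorem 2.** $\mathcal S$ is safe if and only if $\mathcal S^\bullet$ is safe. Hence, if some key fits Γ, then Safety(Γ) reduces in exponential time to safety for monadic MSR$_{NC}$.

*Proof.* A finite run of $\mathcal S^\bullet$ involves finitely many symbolic values, including those of auxiliary variables. Interpreting all of them with one sufficiently steep vector gives a run of $\mathcal S$.

Conversely, take a finite run of $\mathcal S$. Replace each number $x$ with $\kappa(x)\le b$ by $(x,0)$. Any other $x$ equals $\sigma^{m}a$ for a large $a\in F$, where $m=m(n)=\lceil(n-b)/D\rceil-1$ depends only on $n=\kappa(x)$. Replace this $x$ by $(a,n)$.

If we give level $n$ the value $m(n)+L^n$, the interpretation of the symbolic value of $x$ is exactly $h_L(x)$. The map $h_L$ preserves Γ and the order, and it fixes the constants of $\mathcal S$. Every constraint used in the run therefore holds under this interpretation. As $L$ grows through the multiples of $L_0$, the interpreting vector becomes arbitrarily steep. So these constraints hold symbolically, and we have a run of $\mathcal S^\bullet$.

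Both transformations leave $\mathsf{init}$ and $\mathsf{bad}$ unchanged. For fixed Γ, the size of $F$ is linear in the largest absolute value of a constant of $\mathcal S$, which gives the time bound. ∎

## 4 Verification of MSR(Γ) Specifications

It remains to show that every language falls under Theorem 1 or Theorem 2.

### 4.1 Languages without Leashes

*Throughout this subsection, Γ defines no leash.*

**Lemma 2.** Suppose that a tie contains $(\varepsilon(a+te),\varepsilon(a'+te'))$ for almost all $t\in\mathbb N$, where $e\ge1$. Then $e'\le e$. If $e'=e$, then $a'-a<e$.

*Proof.* Otherwise $a'+te'\ge a+(t+1)e$ for large $t$. Given a large $n$, choose $t$ with $a+te\le n<a+(t+1)e$. Then $(\varepsilon n,\varepsilon(n+1))$ lies in the weakening of the tie, which is thus a leash. ∎

**Lemma 3.**

(a) If both coordinates of a tie have the same sign, then its directions satisfy $|d_y|\le|d_x|$.

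(b) If ties $\psi$ and $\psi'$ have directions $(\alpha,-\beta)$ and $(-\beta',\alpha')$ respectively, with $\alpha,\beta,\alpha',\beta'>0$, then $\alpha'/\beta'\le\alpha/\beta$.

*Proof.* (a) If $d_x=0$, then $d_y=0$. Otherwise apply (C1) and Lemma 2.

(b) The second coordinate of $\psi$ is unbounded, so the composition of $\psi^\downarrow$ with $\psi'$ is nonempty. By (C3) it has the direction $(\alpha\beta',\alpha'\beta)$. Apply (a). ∎

A nonempty relation is *ordered* if all its tuples have the same signs and the same order type. Every definable relation is a finite union of ordered definable relations. The next lemma reduces boundedness in relations of any arity to ties.

**Lemma 4.** In an ordered definable relation, a coordinate that is bounded by $X$ is bounded by a subset of $X$ with at most one element.

*Proof.* Let $v$ be the coordinate. If $v$ is identically zero there is nothing to prove, so by symmetry let it be positive. Let $y$ be the greatest positive coordinate in $X$, and $u$ the least negative one. Directions respect signs and order weakly, so $v$ is bounded by $\{y,u\}$. We are done if $y$ or $u$ does not exist, or if $v\le y$.

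Assume then that $y<v$, and that $v$ is bounded neither by $\{y\}$ nor by $\{u\}$. There are periods $d,e$ with $d_y=0<d_v$ and $e_u=0<e_v$. Since $v$ is bounded by $\{y,u\}$, we have $0<e_y\le e_v$.

By adding a multiple of $d$ to any tuple, we obtain a tuple $s$ with $s_v-s_y\ge e_y$. Impose $u=s_u$ and project onto $(y,v)$. The result is a tie containing $(s_y+te_y,s_v+te_v)$ for all $t\in\mathbb N$. This contradicts Lemma 2. ∎

**Links.** A *link* is an infinite tie whose converse is also a tie. It is *mixed* if its coordinates have opposite signs. A link has a nonzero direction by (C2), and both entries of such a direction are nonzero.

Apply Lemma 3 to links and their converses. The cone of an unmixed link is the ray through $(1,1)$ or $(-1,-1)$. If mixed links exist, there is a single rational $\theta>0$ such that the cone of each is the ray through $(\theta,-1)$ or $(-1,\theta)$.

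Call a step *admissible* if $p/q=\theta$. If there is no mixed link, every step is admissible. For an admissible step:
$$\text{the cone of a link containing }(x,y)\text{ is the ray through }(w(x),w(y)).\tag{2}$$

**Tracks.** Given a step, the injective map $(x,y)\mapsto(\sigma x,\sigma y)$ partitions the pairs of nonzero integers into orbits, which we call *tracks*. The *offset* $\|y\|-\|x\|$ is constant on a track. The first pair of a track has $\min(\|x\|,\|y\|)\le1$, so only finitely many tracks have their offset in a given bounded interval.

Larger and larger constraints might be expected to define links with ever larger moduli or offsets. The next lemma shows that finitely many links account for all of them.

**Lemma 5.** There is a finite set Λ of links whose union contains almost all pairs of each link.

*Proof.* Fix an admissible step in which $p,q$ are multiples of a common modulus of Γ. Call a track *linked* if some link contains almost all of its pairs. We prove two claims. The lemma follows by choosing one link for each linked track.

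*Claim 1: almost all pairs of a link lie on linked tracks.*

A link is a finite union of projections, onto variables $(x,y)$, of Γ-constraints $\varphi$ whose solution sets are ordered. We may ignore the finite projections. The others are links by (C4). Let $s$ be a solution of such a $\varphi$. We show that the track of $(s_x,s_y)$ is linked.

Let $V_0$ be the set of variables of $\varphi$ bounded by $\emptyset$. Divide the others into classes $V_1,\dots,V_m$ of mutually bounded variables. Number the classes so that $i\le j$ whenever a variable of $V_i$ is bounded by a variable of $V_j$. Let $u^j$ have entry $w(s_v)$ for $v\in V_j$, and 0 elsewhere.

The projection onto two variables of the same class is a link. By (2), every direction of $\varphi$ is therefore a linear combination of $u^1,\dots,u^m$, and the coefficients are non-negative because signs are fixed. By Lemma 4, a variable of $V_j$ is not bounded by $V_0\cup\dots\cup V_{j-1}$. Hence $u^1,\dots,u^m$ is triangular for the solution set of $\varphi$.

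By Lemma 1(b), $s+\sum_jt_ju^j$ is a solution for some arbitrarily steep vectors $t$. No variable of $\varphi$ has been projected away, so the modulus of Γ is a modulus of its solution set. Lemma 1(a) then shows that $s+\sum_jt_ju^j$ is a solution for *all* sufficiently steep $t$. The variables $x,y$ lie in one class $V_j$, and every large integer occurs as $t_j$ in such a vector. This proves Claim 1.

*Claim 2: there are finitely many linked tracks.*

Links are closed under converse, so it suffices to bound their offsets from above. Let $(x,y)$ lie on a linked track of offset $\delta$. If $x,y$ have the same sign, Lemma 2 gives $\delta<1$.

Otherwise, fix once and for all a mixed link $\psi_0$ leading from the sign of $y$ to the sign of $x$. By (2) and (C1) there is a constant $K$ such that $\psi_0^\downarrow$ contains every pair $(y',z)$ of the appropriate signs with $|y'|$ large and $\|z\|\le\|y'\|-K$. Suppose $\delta\ge K+1$. Composing the link of our track with $\psi_0^\downarrow$ gives a tie that contains $(\sigma^tx,\sigma^{t+1}x)$ for almost all $t$. This contradicts Lemma 2. ∎

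**Theorem 3.** If Γ defines no leash, then some key fits Γ above some $b$.

*Proof.* Take Λ from Lemma 5. A *basic relation* is a nonempty relation obtained from some $R(z_1,\dots,z_k)$ in Γ by fixing the signs and the order type, and imposing any set of conditions $\lambda(z_i,z_j)$ with $\lambda\in\Lambda$. There are finitely many basic relations.

The *basic ties* are the ties that are projections of basic relations onto two coordinates, together with $0<y\le x$ and $x\le y<0$.

**Choice of the Step.** We choose an admissible step such that every direction $d$ of every basic tie satisfies
$$d_y/w(y)\le d_x/w(x).$$
For ties with equal signs this is Lemma 3(a). For the others, we need $\alpha'/\beta'\le p/q\le\alpha/\beta$ for all directions $(-\beta',\alpha')$ and $(\alpha,-\beta)$ of basic ties with $\alpha,\beta,\alpha',\beta'>0$.

If there is a mixed link, then $p/q=\theta$ works by Lemma 3(b). Otherwise we use the finiteness of the set of basic ties. The ratios $\alpha'/\beta'$, if there are any, have a rational maximum. The ratios $\alpha/\beta$, if there are any, have a positive rational minimum. By Lemma 3(b), a suitable $p/q$ exists.

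Multiply $p,q$ by a common modulus of the basic ties. By (C2), there is $K$ such that
$$\|y\|\le\|x\|+K\quad\text{for every pair }(x,y)\text{ of a basic tie.}\tag{3}$$

**Construction of the Key.** Write $x\rhd y$ if some basic tie contains almost all of the track of $(x,y)$. This relation is invariant under σ, and σ has finitely many orbits. Adjoin formal preimages so that σ becomes a bijection, and extend $\rhd$ by invariance. Let $\succeq$ be its transitive closure, which is a preorder, and let $\approx$ be the associated equivalence.

If $x\succeq y$, then a composition of ties contains $(\sigma^tx,\sigma^ty)$ for almost all $t$. Lemma 2 therefore gives
$$x\not\succeq\sigma^nx\quad\text{for all }n\ge1.\tag{4}$$
Thus each $\approx$-class meets each σ-orbit at most once, and in particular is finite. Moreover, there are classes $\xi_1,\dots,\xi_r$ such that every class is $\sigma^n\xi_i$ for a unique pair $(n,i)$.

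Introduce unknowns $k_1,\dots,k_r$. Whenever $x\rhd y$ with $x\not\approx y$, $x\in\sigma^n\xi_j$ and $y\in\xi_i$, require
$$k_i<k_j+n.\tag{5}$$
By (3), the values $n$ that occur for given $i,j$ are bounded below. The system is therefore equivalent to a finite one.

Along any cycle of requirements, the values $n$ sum to at least 1. Indeed, a zero sum would make distinct classes equivalent, and a negative sum would contradict (4). A simple cycle has length at most $r$, so the difference constraints $k_i\le k_j+n-1/r$ have no negative cycle and are solvable. The solution set of (5) is thus nonempty and open. Choose a rational solution with $k_i-k_j\notin\mathbb Z$ for $i\ne j$.

Give the elements of $\sigma^n\xi_i$ the value $k_i+n$. Multiply these values by a common denominator $D$, add an integer to make them positive on all nonzero integers, and call the result κ. Put $\kappa(0)=0$. Then $\kappa(\sigma x)=\kappa(x)+D$, and for nonzero $x,y$,
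$$x\rhd y\ \Rightarrow\ \kappa(x)\ge\kappa(y),\qquad\kappa(x)=\kappa(y)\ \Rightarrow\ x\approx y.\tag{6}$$
The two order ties make κ monotone on each side of 0. So κ is a key.

**Choice of the Threshold.** We claim that the following hold for all sufficiently large $b$.

1. If $\kappa(x)=\kappa(y)>b$, then $(x,y)$ lies in a link of Λ.
2. No basic tie contains a pair $(x,y)$ with $\kappa(x)<\kappa(y)$ and $\kappa(y)>b$.
3. A coordinate of a basic relation that is bounded by $\emptyset$ takes only values of key at most $b$.

For 1, pairs with equal keys have bounded offset, so they fill finitely many tracks. By (6), almost all of such a track lies both in a tie and in the converse of a tie. Their intersection is a link, and Lemma 5 applies.

For 2, suppose that a basic tie $\psi$ has infinitely many pairs with $\kappa(x)<\kappa(y)$. Their offsets are bounded below because $\kappa=D\|\cdot\|+O(1)$, and above by (3). Infinitely many of them therefore lie on one track. By Lemma 1(a) with $m=1$, almost all of this track lies in $\psi$. Then $x\rhd y$ for its pairs, contradicting (6).

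Statement 3 follows from (C4).

**The Key Fits.** Let $a\in R\in\Gamma$, and let $n=\kappa(a_i)>b$. Let $R_a$ be the basic relation that has the signs and order type of $a$ and imposes all conditions $\lambda(z_j,z_l)$ true of $a$. Put $X=\{j:\kappa(a_j)<n\}$.

Suppose that coordinate $i$ is bounded by $X$ in $R_a$. By statement 3 it is not bounded by $\emptyset$. By Lemma 4 it is then bounded by a single $j\in X$, and $a_j\ne0$. So $(a_j,a_i)$ lies in a basic tie, contradicting statement 2.

Hence some direction $d$ of $R_a$ vanishes on $X$ but not on $i$. By statement 1 and (2), $d$ is a linear combination of the vectors $u_a^{n'}$ with $n'\ge n$. The coefficient of $u_a^n$ is nonzero, and it is positive because signs are fixed. Since $d$ is also a direction of $R$, this is the required triangularity. ∎

### 4.2 The Dichotomy

**Theorem 4.** For a finite set Γ of linear relations over ℤ, the following are equivalent:

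1. Safety(Γ) is decidable;
2. Γ is elastic;
3. Γ defines no leash;
4. some key fits Γ.

When these conditions hold, Safety(Γ) is $\mathbf F_{\omega^{\omega^\omega}}$-complete. Given Γ, one can decide whether they hold, and if so compute a fitting key.

*Proof.* Theorem 1 gives 1 ⇒ 3, and Proposition 1 gives 2 ⇒ 3. Theorem 3 gives 3 ⇒ 4. Theorem 2 gives 4 ⇒ 1, and Proposition 2 gives 4 ⇒ 2.

The upper bound follows from Theorem 2. The lower bound is inherited from monadic MSR$_{NC}$, since each of its finite runs is order-isomorphic to a run over ℤ.

To decide the conditions, run two searches in parallel. The first enumerates definable binary relations together with constants $K$ for (C4), and checks in Presburger arithmetic whether they form a leash.

The second enumerates keys and thresholds, and checks whether they fit. This check is effective. Only finitely many lists of vectors $u^n_a$ are possible, and triangularity of each is a question of linear programming. Since κ is Presburger-definable, we can also decide which lists arise from tuples of $R$.

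By the equivalence of 3 and 4, exactly one search succeeds. ∎

The theorem extends to infinite sets of linear relations, when each specification includes definitions of the relations it uses. Safety is then decidable if and only if every finite subset is elastic, because a key can be computed from the input.

**Corollary 1.** Let Γ be a finite set of linear relations over ℕ, and let all data and constants range over ℕ. Monadic safety is decidable if and only if Γ is preserved by a strictly increasing $h:\mathbb N\to\mathbb N$ that is not $O(n)$. This condition is decidable.

*Proof.* Such an $h$, extended by $h(x)=-x^2$ for $x<0$, shows that Γ is elastic. Safety over ℕ reduces to safety over ℤ by constraining all variables to be non-negative.

Suppose there is no such $h$. The maps $h_L$ send ℕ to ℕ, so no key fits Γ. Hence Γ is not elastic and defines a leash over ℤ. In particular, the condition is equivalent to elasticity and is decidable.

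The leash has sign $+1$. This follows from Proposition 1, applied to the map that fixes ℕ and sends $x<0$ to $-x^2$. In the constraint defining the leash, eliminate the auxiliary variables that occur in no Γ-atom. They occur only in comparisons, so their elimination leaves atoms $x+c\le x'$ with $c\ge0$, and bounds by constants. The remaining variables are non-negative, and these atoms are definable over ℕ. So the leash is definable over ℕ, and the construction of Theorem 1 needs only natural numbers. ∎

### 4.3 The Largest Decidable Class of Inequalities

Over ℕ, the criterion becomes explicit when each relation is a single inequality
$$b_1y_1+\dots+b_ly_l\ \le\ a_1x_1+\dots+a_kx_k+e,\tag{7}$$
with distinct variables, positive integer coefficients, and $e\in\mathbb Z$. Put $A=\sum_ia_i$ and $B=\min_jb_j$.

**Definition 5.** Inequality (7) is *benign* if one of its sides has no variable, or $A<B$, or $A=B$ and $e<\min_ia_i$.

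**Theorem 5.** Over ℕ, with order and constants, monadic safety is decidable for specifications that use arbitrary benign inequalities and arbitrary linear congruences. It is undecidable for every language that contains an inequality that is not benign.

*Proof.* Take finitely many benign inequalities and congruences. Let $L\ge2$ be a multiple of all the moduli that exceeds each sum $\sum_jb_j$. For a large threshold $T$, put $h(x)=x$ if $x\le T$, and $h(x)=x+L^x$ otherwise. This map preserves the congruences, and the inequalities in which one side has no variable.

Consider a solution of any other of the inequalities, with largest entry $m$. If $m\le T$, it is unchanged by $h$. Let $m>T$.

If no $y_j$ equals $m$, then $h$ increases the right side by at least $L^m$, and the left side by at most $L^m$.

If $y_j=m$, then $b_jm\le Am+e$. As $T$ is large, this forces $b_j=B=A$. The inequality then reads
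$$\sum_{j'\ne j}b_{j'}y_{j'}+\sum_ia_i(m-x_i)\le e<\min_ia_i\le B.$$
So all other $y_{j'}$ are 0, and all $x_i$ equal $m$. Both sides of (7) increase by $AL^m$.

Thus $h$ preserves every relation considered. Decidability follows from Corollary 1 and the computability of keys.

Now suppose that (7) is not benign. Choose $j$ with $b_j=B$, write $y$ for $y_j$, and set the other $y_{j'}$ to 0.

- If $A>B$, identify all the $x_i$ with $x$. This gives $By\le Ax+e$.
- If $A=B$ and $e\ge a_i$ for some $i$, write $x$ for $x_i$ and identify the other $x_{i'}$ with $y$. This gives $a_iy\le a_ix+e$.

In both cases, restricting to $x,y>0$ gives a leash. ∎

Gap-order constraints are benign, and so are $x+y\le z$, $2x\le y$ and $2y\le x+z$. Each of $y\le2x$, $z\le x+y$ and $2y\le x+z+1$ causes undecidability.

For general linear relations there is no single largest decidable class. Over ℕ, the relation "$x$ is even and $y=x+1$" is preserved by $x\mapsto x+2^{1+\lfloor x/2\rfloor}$. The relation "$x$ is odd and $y=x+1$" is preserved by $x\mapsto x+2^{1+\lceil x/2\rceil}$. Each is therefore decidable, but the weakening of their composition, restricted to positive numbers, is a leash.

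## 5 Conclusions and Related Work

For linear integer constraints with order and constants, every decidable instance of monadic MSR($\mathcal C$) can be translated into the instance NC. The verification procedure used by Delzanno (2007), preceded by the translation of Section 3, therefore handles all of them. This includes instances on which backward reachability diverges when run directly.

Three questions remain open here.

- **Rational data.** Our classification does not cover ℚ. Stage 1 of the proof of Theorem 1 relies on discreteness.
- **Disjunctive relations.** Rules can express disjunctions whose disjuncts are separately available, but the criterion fails for arbitrary Presburger relations. Over ℕ, the relation $v\ne0\vee y\le x+1$ is preserved by $x\mapsto2^x$, yet it gives a leash when $v=0$.
- **Cost of the criterion.** We give no complexity bound for deciding elasticity.

**Related Work.** Gap-order constraints are due to Revesz (1993). Abdulla and Delzanno (2006) proved coverability decidable for monadic rewriting with these constraints, and undecidable for dyadic predicates. The observation that widening gaps preserves gap-order constraints is the origin of our notion of elasticity. The decidability and complexity results for the target model, quoted in Section 3.1, are used without change.

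In Theorem 1, implementing resets with fresh names is a known device (Rosa-Velardo and de Frutos-Escrig 2011). Repeating a simulation under a budget that shrinks at each error comes from the undecidability proofs for reset nets and lossy counter machines (Dufourd et al. 1998; Mayr 2003). Those proofs concern properties such as boundedness and structural termination. A leash forces enough repetitions within one finite run, which makes the method apply to safety.

Lasota (2016) conjectured a decidability dichotomy for Petri nets with data, and Lasota and Piórkowski (2018) proved it for strongly homogeneous 3-graphs. That setting has homogeneous data domains and guards closed under negation. Neither assumption holds here, and the positive cases of Theorem 5 depend on the absence of negation.

Classification through endomorphisms, and the use of infinitely distant blocks of integers, are familiar from constraint satisfaction (Bodirsky et al. 2018). Shakiba et al. (2025) prove effective complexity dichotomies for Presburger target sets in one-counter automata. There the arithmetic describes the target, whereas here it constrains the rules.
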